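# A short proof of identifiability of the class prior for positive and unlabelled data

Claude

*Autonomous unpublished manuscript*

**Abstract**
Łazęcka, Mielniczuk and Teisseyre (2021) showed that positive and unlabelled data identify the label frequency and the coefficients of a single index model with any strictly monotone response function. They deduced that the likelihood method is Fisher consistent. We give a simpler proof of their theorem. One supremum determines the label frequency, and injectivity of the response function then determines the coefficients. No case distinction, specially constructed points or external results are needed. The argument also applies to equalities which hold only almost surely. It gives uniqueness of the maximiser of the expected log-likelihood whenever the features are not concentrated on a half-space. The original statement leaves the required condition on the features implicit, and we show that this one cannot be weakened.

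**Keywords** Positive unlabelled learning · Class prior · Identifiability · Single index model · Fisher consistency

**Mathematics Subject Classification** 62H30 · 62J12

## 1 Introduction

In positive and unlabelled (PU) learning, the class $Y\in\{0,1\}$ of an example is hidden. One sees its features $X$ and an indicator $S$, which equals 1 for some of the positive examples and 0 for all remaining examples. A disease register is a typical case: an entry confirms the disease, while a missing entry settles nothing. A low proportion of labels may mean that the class prior $\alpha=P(Y=1)$ is small, or that the label frequency $c=P(S=1|Y=1)$ is small. Some assumption is needed to tell these explanations apart.

Łazęcka et al. (2021, Theorem 1) proved that it is enough to assume $P(Y=1|X=x)=f(\beta^Tx)$, with $f$ strictly monotone and the index $\beta^Tx$ non-constant. Related results concern logistic models with two-sided misclassification (Duan et al. 2021) or with labelling that depends on the features (Furmańczyk et al. 2023; Tomo et al. 2026). They do not cover an arbitrary monotone $f$, for which the original proof is the only one we know.

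Another line of work recovers $c$ as the supremum of $P(S=1|X=x)$, assuming that the supremum of $P(Y=1|X=x)$ is 1. This idea appears in Elkan and Noto (2008), Menon et al. (2015) and Bourazas et al. (2026, Lemma 3.2). Łazęcka et al. recall it in their Sect. 5.2, and one case of their proof uses a related limit at infinity. We borrow the idea and do not claim it as new.

This note makes two contributions. First, we show that a single supremum replaces the case analysis of the original proof, with no further assumption on $f$. Secondly, we find the exact condition on the distribution of $X$ under which the likelihood part of the theorem holds for all $f$ and $\beta$. It is the condition which the short proof uses.

Section 2 fixes the setting, and Sect. 3 contains the theorem and its complete proof. Section 4 compares the proof with earlier ones and shows that the condition on $X$ is necessary. Section 5 concludes.

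## 2 Notation and assumptions

The feature vector $X$ takes values in $\mathcal X=\{1\}\times R^p$, $p\ge1$, where the first coordinate corresponds to the intercept. For $b\in R^{p+1}$ we write $b=(b_0,b_{-0}^T)^T$. Negative examples are never labelled. Positive ones are labelled with probability $c\in(0,1]$ regardless of their features, which is the Selected Completely At Random assumption. Hence $\alpha=P(S=1)/c$, and identifying $c$ identifies $\alpha$.

We assume that $P(Y=1|X=x)=f(\beta^Tx)$, so that

$$P(S=1|X=x)=cf(\beta^Tx).\tag{1}$$

The function $f:R\to[0,1]$ is strictly monotone. It may be increasing or decreasing, it may have jumps, and its limits need not be 0 and 1. Each value of $f$ lies strictly between two others, so $0<f<1$.

Candidate parameters $(\tilde c,\tilde\beta)$ range over $(0,1]\times R^{p+1}$. With $s=cf(\beta^Tx)$ and $\tilde s=\tilde cf(\tilde\beta^Tx)$, the expected log-likelihood at $x$ and its average are

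$$Q_x(\tilde c,\tilde\beta)=s\log\tilde s+(1-s)\log(1-\tilde s),\qquad Q(\tilde c,\tilde\beta)=\mathbb E\,Q_X(\tilde c,\tilde\beta).\tag{2}$$

Thus $Q$ takes values in $[-\infty,0]$. It is finite at $(c,\beta)$, because $-Q_x(c,\beta)$ is a binary entropy and lies in $[0,\log2]$.

Łazęcka et al. use the joint likelihood of $(X,S)$, which includes the density or mass function $p(x)$ of $X$. This adds the constant $\mathbb E\log p(X)$, tacitly assumed finite, and leaves the maximisers unchanged. We read their expression for $P(X=x,S=0)$ as $p(x)-P(X=x,S=1)$; it is printed with 1 in place of $p(x)$.

Call a set $D\subseteq\mathcal X$ *wide* if it lies in no half-space of $\mathcal X$. This means that $b^Tx$ is unbounded above and below on $D$ whenever $b_{-0}\ne0$. Clearly $\mathcal X$ is wide. The corresponding condition on $X$ is

$$P(b^TX>t)>0\quad\text{for all }t\in R\text{ and all }b\text{ with }b_{-0}\neq0.\tag{W}$$

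Applying (W) to $b$ and $-b$ shows that every set of probability one is wide. The condition holds, for example, when the features have support $R^p$ or $\mathbb Z^p$.

## 3 Identifiability of class prior

The following is Theorem 1 of Łazęcka et al. (2021). Part (i) is stated under a weaker hypothesis than theirs, and part (ii) makes the role of the distribution of $X$ explicit.

**Theorem 1** *Let $f:R\to[0,1]$ be strictly monotone and let $\beta_{-0}\ne0$.*

*(i) If*

$$cf(\beta^Tx)=\tilde cf(\tilde\beta^Tx)\tag{3}$$

*for all $x\in D$, where $D$ is $\mathcal X$ or any other wide set, then $c=\tilde c$ and $\beta=\tilde\beta$.*

*(ii) In model (1), $(c,\beta)$ is the only parameter which maximises $Q_x$ for every $x\in\mathcal X$. It also maximises $Q$, and under (W) it is the only maximiser of $Q$.*

The idea is that the supremum of $f(b^Tx)$ is the same for every non-constant index $b^Tx$. Taking suprema in (3) therefore removes $\beta$ and $\tilde\beta$ and leaves only the label frequencies.

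**Proof** (i) The left side of (3) is not constant on $D$, so $\tilde\beta_{-0}\neq0$. Hence both $\beta^Tx$ and $\tilde\beta^Tx$ are unbounded above and below on $D$. As $f$ is monotone, taking suprema over $D$ in (3) gives

$$c\,\sup f=\tilde c\,\sup f .$$

Since $0<\sup f\le1$, we get $c=\tilde c$. Injectivity of $f$ now gives $(\beta-\tilde\beta)^Tx=0$ on $D$. As $D$ is wide, $\beta_{-0}=\tilde\beta_{-0}$, and then $\beta_0=\tilde\beta_0$.

(ii) We have $\log u\le u-1$, with equality only at $u=1$. Therefore

$$Q_x(\tilde c,\tilde\beta)-Q_x(c,\beta)=s\log\frac{\tilde s}{s}+(1-s)\log\frac{1-\tilde s}{1-s}\le(\tilde s-s)+(s-\tilde s)=0,\tag{4}$$

with equality exactly when (3) holds at $x$. The first claim follows from (i) with $D=\mathcal X$. Averaging (4) gives $Q(\tilde c,\tilde\beta)\le Q(c,\beta)$, with equality exactly when (3) holds on a set of probability one. Under (W) that set is wide, and (i) applies again. □

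**Remark 1** The original part (i) assumes (3) for all $x\in R^{p+1}$. This includes all $x\in\mathcal X$, so it is covered. The restriction $\tilde c\in(0,1]$ is immaterial in (i): equality (3) forces $\tilde c>0$, and the upper bound was not used. In (ii) one may also admit $\tilde c=0$, for which $Q_x=Q=-\infty$.

**Remark 2** Suppose the right side of (3) has its own strictly monotone response function $\tilde f$. The same step gives $c\sup f=\tilde c\sup\tilde f$. Thus, under (W), the class prior remains identifiable when $f$ is an unknown strictly increasing distribution function.

## 4 Existing proofs and the role of the feature distribution

Nothing in this section is needed for the proof of Theorem 1.

### 4.1 Comparison with earlier arguments

The original proof of (i) has two cases. If $\beta_{-0}\ne\tilde\beta_{-0}$, it constructs a point at which the two indices agree, deduces $c=\tilde c$, and evaluates (3) at two more points to reach a contradiction. If $\beta_{-0}=\tilde\beta_{-0}$, it derives $c=\tilde c$ a second time by a limit along a coordinate axis. One further evaluation then gives the intercept.

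The first case turns out to be unnecessary. Equal slopes were used to send both indices to infinity along a common sequence, whereas the two suprema can be computed separately. All that is required of the competing index is that it is non-constant, and (3) forces this. The same observation replaces the assumption on the supremum of the posterior probability made in the non-parametric results of Sect. 1. Here every parameter which fits the data automatically gives the same supremum.

For (ii), the original proof cites the information inequality (Cover and Thomas 2006, Theorem 2.6.3), of which (4) is the standard proof, and then invokes (i). However, a maximiser of $Q$ is known to satisfy (3) only almost surely. The particular points used in the original proof may all have probability zero, and $f$ need not be continuous, so an additional step is needed there. The supremum argument needs no such step, because it works on any wide set.

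Duan et al. (2021) and Tomo et al. (2026) allow bounded features, but their results are specific to the logistic function. Furmańczyk et al. (2023) extend their logistic result to other response functions under assumptions on the logarithmic derivative. None of these results contains Theorem 1.

### 4.2 Necessity of condition (W)

The original statement places no explicit condition on the distribution of $X$, although its proof uses the likelihood at every $x$. If it is read as a claim about all distributions of $X$, uniqueness of the maximiser of $Q$ is false. In fact, it fails for every distribution which Theorem 1 excludes.

**Theorem 2** *Suppose that $X$ violates (W). Then there are a strictly increasing $f:R\to[0,1]$ and a vector $\beta$ with $\beta_{-0}\ne0$ such that, for every $c\in(0,1]$, the function $Q$ has infinitely many maximisers.*

The construction uses the fact that an exponential response confounds a multiplicative constant with the intercept. This is well known for presence-only data (Lele and Keim 2006; Fithian and Hastie 2013).

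**Proof** Some $b$ with $b_{-0}\ne0$ satisfies $b^TX\le t$ almost surely, for some $t$. Changing its intercept, we obtain $\beta$ with $\beta_{-0}\neq0$ and $\beta^TX\le-1$ almost surely. Let $f$ be the Laplace distribution function, so that $f(u)=e^u/2$ for $u\le0$ and $f(u)=1-e^{-u}/2$ for $u>0$. For every $\delta\in[0,1]$,

$$ce^{-\delta}f(\beta^TX+\delta)=cf(\beta^TX)\quad\text{almost surely.}$$

Hence the parameter with $\tilde c=ce^{-\delta}$, $\tilde\beta_0=\beta_0+\delta$ and $\tilde\beta_{-0}=\beta_{-0}$ attains the maximal value $Q(c,\beta)$. □

**Example 1** Let $X=(1,Z)^T$ with $Z$ uniform on $[0,1]$, let $\beta=(-2,1)^T$, and take $f$ as above. Then $Y$ and $X$ are dependent and there is no collinearity, yet $Q$ has a continuum of maximisers.

By Theorems 1 and 2, for a given distribution of $X$, the maximiser of $Q$ is unique for all admissible $f$, $\beta$ and $c$ if and only if (W) holds. Theorem 1 therefore proves the original assertion for every distribution of $X$ for which that assertion is true.

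## 5 Conclusions and future work

Identifiability in the monotone single index model for PU data follows from one supremum and the injectivity of the response function. Fisher consistency needs in addition only the inequality $\log u\le u-1$. The proof requires of the features exactly what the theorem requires, namely that they are not concentrated on a half-space.

For a particular response function, such as the logistic one, less may be enough. A natural next question is which monotone response functions identify the class prior when the features range over an arbitrary bounded open set.
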